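# INCREMENTAL CLUSTERING WITH FIXED DIAMETER IN EUCLIDEAN SPACE: A NEARLY EXPONENTIAL LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dual clustering problem, points arrive one at a time and must be kept in as few clusters of diameter at most 1 as possible. We show that in $d$-dimensional Euclidean space every incremental algorithm has performance ratio $2^{\Omega(d/\log^8 d)}$. A simple algorithm achieves $2^{O(d)}$, so the exponent is determined up to a polylogarithmic factor. The lower bound is unconditional, and it holds for randomized algorithms that may merge clusters at any time but never split them. If the algorithm is allowed diameter $1+\epsilon$, for fixed $0<\epsilon<1/100$ and large $d$, its ratio is still $2^{\Omega(\epsilon^8 d^{1-100\epsilon})}$. For the radius measure, the same allowance makes the ratio polynomial in $d$. The proof converts a low-error probabilistically checkable proof system into a Euclidean point set.

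**Key words.** incremental clustering, dual clustering, online unit clustering, diameter, low-degree test, lower bound.

**AMS subject classifications.** 68W27, 68Q17, 52C17

## 1. Introduction.

Points of $\mathbb{R}^d$ are presented in sequence. We must group them into clusters of Euclidean diameter at most 1, and we may never separate two points that have been placed together. How many clusters are needed, compared with the best partition chosen in hindsight?

Charikar, Chekuri, Feder, and Motwani [7] introduced this *dual clustering* problem in their study of incremental clustering for information retrieval. There the points are documents and $d$ is large, so the dependence on $d$ is the main issue. Diameter is their default measure of cluster size, but their bounds for the dual problem concern the radius measure. When the number of clusters is fixed, the two measures differ by a factor of at most 2. The dual problem has no such transfer, because a constant factor in cluster size can be worth an exponential factor in the number of clusters. We determine the growth of the optimal ratio for the diameter measure, up to a polylogarithmic factor in the exponent.

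**The Model.** An *incremental algorithm* maintains a partition of the points seen so far. A new point joins a cluster or starts a new one. Clusters may be merged at any time and are never split. The algorithm has *slack* $\alpha\ge1$ if its clusters always have diameter at most $\alpha$, and the default is $\alpha=1$.

The *performance ratio* is the supremum, over all sequences, of the expected number of clusters divided by the least number of sets of diameter at most 1 that cover the sequence. The algorithm is not told when the sequence ends, and the sequence does not depend on its coin tosses. Time and memory are unlimited. Slack and performance ratio for the radius measure are defined in the same way.

**Previous Work.** For covering by unit balls that are fixed when opened, Charikar et al. [7] proved an upper bound of $O(2^d d\log d)$ and a lower bound of $\Omega(\log d/\log\log\log d)$. Dumitrescu, Ghosh, and Tóth [10] improved these to $O(1.321^d)$ and $d+1$. Both lower bounds use inputs that fit in a single ball, so neither applies to clusters that take shape as the points arrive.

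Chan and Zarrabi-Zadeh [6] studied such clusters, without merging, under the name *online unit clustering*. On the line there are lower bounds of $13/8$ for deterministic algorithms [17] and $3/2$ for randomized ones [12]. For the maximum norm, Dumitrescu and Tóth [11] proved a lower bound of $\Omega(d)$. For Euclidean diameter we know of no published lower bound that grows with $d$.

In general metric spaces the problem contains online graph coloring. That problem has lower bounds polynomial in the number of vertices [15], even when the vertices come from a graph known in advance [4]. The difficulty is to realize a hard graph in a dimension only slightly larger than the logarithm of its size.

**Overview of Results.** Logarithms are to base 2 unless written $\ln$.

THEOREM 1.1. *There are absolute constants $c_0>0$ and $d_0$ with the following property. Let $d\ge d_0$, and let $r$ be an integer with $5\le r\le\log d$. There are an integer $k=k(d,r)$ and a distribution on point sequences of a fixed length in $\mathbb{R}^d$ such that:*

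1. *every sequence can be partitioned into at most $k$ sets of diameter at most 1;*
2. *for every incremental algorithm with slack $1+1/(20r)$, deterministic or randomized, there is a position in the sequence at which its expected number of clusters is at least*
$$k\cdot 2^{\,c_0\,d^{1-4/r}/r^8}.$$

Taking $r=\lfloor\log d\rfloor$ and $r=\lfloor 1/(20\epsilon)\rfloor$ gives the two lower bounds in Figure 1.1. The upper bounds in the figure follow from standard arguments and are included for comparison.

| Measure | Slack | Upper Bound | Lower Bound |
|---|---|---|---|
| Diameter | $1$ | $(1+2\sqrt2)^d$ | $2^{\Omega(d/\log^8 d)}$ \* |
| Diameter | $1+\epsilon$ | $(1+2\sqrt2)^d$ | $2^{\Omega(\epsilon^8d^{1-100\epsilon})}$ \* |
| Diameter | $\sqrt2\,(1+\epsilon)$ | $O(d^2\log^2(d/\epsilon))$ \* | |
| Radius | $1+\epsilon$ | $O(d^2\log^2(d/\epsilon))$ \* | |

FIG. 1.1. *Dual clustering in Euclidean space, for fixed $0<\epsilon<1/100$ and large $d$. Starred bounds concern randomized algorithms.*

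Section 2 gives the upper bounds. Section 3 reduces Theorem 1.1 to a game in which partial assignments arrive in rounds and must be grouped into consistent classes. Sections 4 and 5 construct a hard instance of this game. Section 6 completes the proof and draws a consequence for incremental clustering with a fixed number of clusters.

The idea is as follows. In round $j$ the adversary announces a random value $c_j$ for a polynomial at a point $u_j$. It then presents the local views of proofs that some low-degree polynomial takes this value. In hindsight, a few polynomials that take all the announced values account for every view. A cluster of the algorithm, however, can collect many views only by committing itself to a polynomial. That polynomial is almost certainly wrong in all later rounds, and one cluster has room for only a few commitments.

Several ingredients come from the theory of probabilistically checkable proofs:

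- The conflict graph on local views is due to Feige et al. [13].
- The use of uniformly distributed views to cover that graph follows Feige and Kilian [14].
- The recursion on polynomials follows Arora and Safra [2] and Dinur et al. [8].
- We control its error in the manner of the distributional soundness of Dinur, Harsha, and Kindler [9].

The geometric step uses nearly antipodal pairs and concentration of measure, as in Bollobás and Erdős [5]. What is new is the use of these tools against an algorithm that lacks knowledge of the future but has unlimited computing power, together with their realization in low Euclidean dimension. The one deep result that we quote is the low-degree test of Arora and Sudan [3].

Two questions remain open. We do not prove a lower bound of $2^{\Omega(d)}$. We also do not locate the slack, between $1$ and $\sqrt2$, at which polynomial ratios become possible.

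## 2. Upper Bounds.

By Jung's theorem, a Euclidean set of diameter 1 lies in a ball of radius $1/\sqrt2$; see [7, Proposition 4.9].

PROPOSITION 2.1. *There is a deterministic incremental algorithm with performance ratio at most $(1+2\sqrt2)^d$.*

*Proof.* Use the Centered Algorithm of [6]. A point joins a cluster whose first point is within distance $1/2$, if there is one, and starts a new cluster otherwise. The balls of radius $1/4$ about the first points are disjoint. Those centered in one optimal cluster lie in a ball of radius $1/\sqrt2+1/4$. Comparing volumes gives the bound. □

PROPOSITION 2.2. *Let $d\ge2$ and $0<\epsilon\le1$. For the radius measure with slack $1+\epsilon$, a randomized algorithm has performance ratio $O(d^2\log^2(d/\epsilon))$. The same holds for the diameter measure with slack $\sqrt2(1+\epsilon)$.*

*Proof.* Impose a randomly shifted grid of side $2d$ and treat its cells separately. A unit ball meets at most $(1+1/d)^d<e$ cells in expectation.

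Round the points to a cubic lattice of spacing $\epsilon/(3\sqrt d)$, which moves each by at most $\epsilon/6$. There are $N=(d/\epsilon)^{O(d)}$ lattice points within distance 2 of a cell. Take them as the elements of a set system, and take the balls of radius $1+\epsilon/3$ about them as its sets. The points that a unit ball covers in the cell lie, after rounding, in one such set. The online set cover algorithm of Alon et al. [1] has ratio $O(\log^2N)$, and the resulting clusters have radius at most $1+\epsilon$.

The second statement follows by Jung's theorem and scaling. □

## 3. Test Systems.

We begin with the combinatorial object from which the points are built. Let $\mathbb{F}$ be a field with $q$ elements.

DEFINITION 3.1. *A* test system *with parameters $(b,K,R,M,\eta)$, where $q\ge2R$ and $0<\eta\le1/2$, consists of the following.*

- *Nonempty finite sets $\mathcal T_1,\dots,\mathcal T_R$ of* tests. *Each test has a set of $b$ variables, and no two tests have the same set.*
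- *For each test and each $c\in\mathbb F$, a collection of $K$ distinct assignments to its variables, called its $c$-*views.
- *For each partial assignment $\sigma$ to the variables, a* list *$L(\sigma)\subseteq\mathbb F^R$ of at most $M$ vectors.*

*A vector $(c_1,\dots,c_R)$* reveals *the $c_j$-views of the tests in $\mathcal T_j$, for all $j$. We require three properties.*

1. *(Covering.) For every vector in $\mathbb F^R$, some random assignment extends each revealed view with probability at least $1/K$.*
2. *(Monotonicity.) If $\sigma'$ extends $\sigma$, then $L(\sigma)\subseteq L(\sigma')$.*
3. *(Soundness.) If $\sigma$ extends a $c$-view of more than an $\eta$ fraction of the tests in $\mathcal T_j$, then some vector of $L(\sigma)$ has $j$th coordinate $c$.*

THEOREM 3.2. *Suppose a test system has $n$ views in all, and put $k=\lfloor K\ln n\rfloor+1$. In dimension $O(b^4\log(n/\eta))$ there is a distribution on sequences, divided into $R$ rounds of fixed lengths, with two properties. Every sequence has a partition into at most $k$ sets of diameter at most 1. For every incremental algorithm with slack $1+1/(13b)$, there is a round at whose end the expected number of clusters is at least*
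$$K\cdot\min\left\{\frac1{4\eta},\ \frac R{8M}\right\}.$$

Put $\kappa=\eta/K$ and $\lambda=\lceil32b^2\ln(1/\kappa)\rceil$. Let $\Theta=\{\pm1/\sqrt\lambda\}^\lambda$, a set of unit vectors. There will be one point for each view $\pi$ and each $\theta\in\Theta$. Two views *conflict* if they give different values to a common variable.

LEMMA 3.3. *In dimension $O(b^4\log(n/\eta))$ there are points $x(\pi,\theta)$ such that the distance between $x(\pi,\theta)$ and $x(\pi',\theta')$ is*

1. *at most 1, if $\pi$ and $\pi'$ do not conflict;*
2. *greater than $1+1/(13b)$, if they conflict and $\langle\theta,\theta'\rangle\le-1+1/(2b)$.*

*Proof.* Take a unit vector $e_{X,a}$ for each variable $X$ and value $a$, and a copy of $\mathbb R^\lambda$ for each $X$, all mutually orthogonal. Write $\theta_X$ for $\theta$ placed in the copy belonging to $X$. Define
$$\tilde x(\pi,\theta)=\sum_{X\in\operatorname{dom}\pi}\bigl(e_{X,\pi(X)}+\theta_X\bigr).$$
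Each of these vectors has squared length $2b$. If $\pi$ and $\pi'$ share $t$ variables and agree on $t'$ of them, the inner product of the two vectors is $t'+t\langle\theta,\theta'\rangle$.

In the first case $t'=t$. The inner product is nonnegative, so the squared distance is at most $4b$. In the second case $t'\le t-1$. The inner product is at most $-1+t/(2b)\le-1/2$, so the squared distance is at least $4b+1$.

By the Johnson–Lindenstrauss lemma [16], the $n2^\lambda$ vectors can be mapped into dimension $O(b^2(\lambda+\log n))$ so that each squared distance is multiplied by a factor in $[1-1/(16b),1]$. Since $K\le n$, this dimension is as claimed. Scale the image by $1/\sqrt{4b}$, and note that
$$\Bigl(1+\frac1{4b}\Bigr)\Bigl(1-\frac1{16b}\Bigr)\ge1+\frac1{6b}>\Bigl(1+\frac1{13b}\Bigr)^2.\qquad\square$$

Let $C$ be a set of these points. A value $a$ of a variable $X$ is *heavy* in $C$ if the set
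$$\{\theta : x(\pi,\theta)\in C\text{ for some }\pi\text{ with }\pi(X)=a\}$$
has density at least $\kappa$ in $\Theta$.

LEMMA 3.4. *If $C$ has diameter at most $1+1/(13b)$, then each variable has at most one heavy value in $C$.*

*Proof.* Suppose two values of one variable are heavy, with corresponding sets $A,A'\subseteq\Theta$. Let $\psi$ be the Hamming distance to $A$, and let $H$ be its minimum on $-A'$.

By the bounded differences inequality [18], $\psi$ deviates from its mean by at least $t$ in a given direction with probability at most $e^{-2t^2/\lambda}$. Each of the events $\psi=0$ and $\psi\ge H$ has probability at least $\kappa$. Hence $H\le\sqrt{2\lambda\ln(1/\kappa)}\le\lambda/(4b)$.

Thus some $\theta\in A$ and $\theta'\in A'$ satisfy $\langle\theta,\theta'\rangle=-1+2H/\lambda\le-1+1/(2b)$. They occur in $C$ with conflicting views, contrary to Lemma 3.3. □

For such a set $C$, let $\sigma_C$ be the partial assignment given by the heavy values. If $C\subseteq C'$ and both obey the diameter bound, then $\sigma_{C'}$ extends $\sigma_C$.

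*Proof of Theorem 3.2.* Choose $c_1,\dots,c_R$ independently and uniformly from $\mathbb F$. In round $j$, present in a fixed order all points $x(\pi,\theta)$ for which $\pi$ is a $c_j$-view of a test in $\mathcal T_j$.

We first bound the optimum. Draw $k$ independent assignments as in the covering property. Since $n(1-1/K)^k<1$, there is an outcome in which every revealed view is extended by one of them. Views extended by the same assignment do not conflict. Lemma 3.3 therefore gives the required partition.

Now consider the algorithm. Give each point of round $j$ the *mass* $1/(|\mathcal T_j||\Theta|)$, so that every round has total mass $K$. Let $C$ be a cluster and $T\in\mathcal T_j$. At most one revealed view of $T$ is extended by $\sigma_C$. Each of the others uses a value that is not heavy, so it occurs in $C$ with less than a $\kappa$ fraction of the vectors $\theta$. Since $K\kappa=\eta$, the mass of $C$ in round $j$ is at most
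$$\eta+\bigl(\text{the fraction of tests in }\mathcal T_j\text{ having a }c_j\text{-view extended by }\sigma_C\bigr).\tag{3.1}$$
In particular, it is at most 2.

Let $N_j$ be the number of clusters at the end of round $j$, and let $N=\max_j\mathbf E N_j$. Call a cluster $C$ present at the end of round $j$ *active* if some vector of $L(\sigma_C)$ has $j$th coordinate $c_j$. The first such vector, in a fixed ordering, is its *witness*. By soundness and (3.1), a cluster that is not active has mass at most $2\eta$ in round $j$. The active clusters therefore have total mass at least $K-2\eta N_j$ in that round.

Call an active cluster *refuted* if its witness differs from $(c_1,\dots,c_R)$ in every coordinate after the $j$th. The witness is determined by $c_1,\dots,c_j$ and the algorithm's coins. Conditioned on these, each active cluster is refuted with probability at least $1-R/q\ge1/2$. Let $W_j$ be the mass in round $j$ of the refuted clusters of that round. Then
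$$\mathbf E W_j\ge K/2-\eta N.$$

Each refuted cluster is contained in a final cluster $F$, and by monotonicity its witness lies in $L(\sigma_F)$. Refuted clusters of different rounds have different witnesses, since the round is the last coordinate in which the witness agrees with $(c_1,\dots,c_R)$. Hence $F$ contains refuted clusters from at most $M$ rounds. It has mass at most 2 in each round, so $\sum_jW_j\le2MN_R$. Taking expectations,
$$R\,(K/2-\eta N)\le2MN.$$
Either $N\ge K/(4\eta)$, or the left side is at least $RK/4$ and $N\ge RK/(8M)$. □

## 4. The Construction.

We need a system in which $1/\eta$ and $R/M$ are exponential in a parameter $\ell$, while $\log n$ is little more than $\ell$ and $b$ is small.

THEOREM 4.1. *For every sufficiently large integer $\ell$ and every integer $r$ with $5\le r\le\sqrt\ell$, there is a test system with*
$$b=r+2,\qquad\eta=4r2^{-\ell},\qquad R/M=2^{\ell}/4,\qquad\log n=O\bigl(r^4\ell^{1+4/(r-1)}\bigr).$$

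This section defines the system and proves the covering property. The next defines the lists and proves the other two properties. All implied constants are absolute, and the degree of a polynomial is its total degree.

We use the Schwartz–Zippel bound: a nonzero polynomial of degree $D$ vanishes on at most a $D/t$ fraction of a product set whose factors have size at least $t$. We also use the following weak form of the main theorem of Arora and Sudan [3].

PROPOSITION 4.2. *There is an absolute integer $C_0\ge1$ with the following property. Let $m\ge2$, $\Delta\ge1$, and $0<\delta\le1/2$, and let $q\ge(m\Delta/\delta)^{C_0}$ be prime. Let $f:\mathbb F^m\to\mathbb F$. For all $a,v\in\mathbb F^m$, let $g_{a,v}$ be a univariate polynomial of degree at most $\Delta$. Suppose that for uniform $a,v\in\mathbb F^m$ and $y\in\mathbb F$,*
$$\Pr[g_{a,v}(y)=f(a+yv)]\ge\delta.$$
*Then some polynomial of degree at most $\Delta$ agrees with $f$ on at least a $\delta^{C_0}$ fraction of $\mathbb F^m$.*

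The degenerate lines with $v=0$ have probability $q^{-m}\le\delta/2$ and affect only the constant $C_0$.

**Parameters.** Put
$$\delta=2^{-\ell},\qquad\tau=\delta^{C_0}/2,\qquad M=2/\tau,\qquad R=2^{(C_0+1)\ell}.$$
Then $R/M=2^\ell/4$. Let $s$ be the least integer with $s\ge2$ and $s^{r-1}\ge\log(2R)$, so that $s=O(\ell^{1/(r-1)})$. Put $m=2s$.

Let $D_1=2R$. For $1\le i<r$, let $h_i$ be the least positive integer with $h_i^s>rD_i$, and let $D_{i+1}=2s(h_i-1)$. Then $D_{i+1}\le2s(rD_i)^{1/s}$, and by induction
$$D_i\le4s^2r\,(2R)^{1/s^{i-1}}.\tag{4.1}$$
In particular, $rD_r\le8s^2r^2$. Define
$$\Delta_r=8s^2r^2,\qquad\Delta_i=h_i^{s-1}\Delta_{i+1}\quad(1\le i<r),\qquad B=(\Delta_r+1)^2.$$
The $D_i$ bound the degrees of the polynomials used for covering. The $\Delta_i$ bound the degrees of those that we recover from an arbitrary assignment.

Since $h_i^s\le2^srD_i$, inequality (4.1) gives $\log\Delta_1=O(\ell+rs+r\log r)=O(\ell)$. Let $q$ be the least prime exceeding $(mrR\Delta_1)^{C_0+3}$, and let $K=q^B$. Then $\log q=O(\ell)$. As $R\ge1/\tau\ge1/\delta$, we have
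$$q\ge(m\Delta_1/\delta)^{C_0},\qquad q\ge8r\Delta_1/\tau^2,\qquad q\ge4R^3.\tag{4.2}$$
For large $\ell$ we also have $B\le R$.

**Two Operations on Polynomials.** The first reduces the number of variables. Given *marked points* $\mu_1,\dots,\mu_i\in\mathbb F^m$ and a pair $\xi=(w,v)\in\mathbb F^m\times\mathbb F^m$, let $\gamma$ be the polynomial curve of degree at most $i$ with $\gamma(0)=w$ and $\gamma(t)=\mu_t$ for $1\le t\le i$. The *surface* of $\xi$ is the map
$$S(x,y)=\gamma(x)+yv.$$
It satisfies $S(t,0)=\mu_t$. If $P$ has degree at most $D$, then $P\circ S$ is bivariate of degree at most $iD$.

The second operation reduces the degree. With $h=h_i$, define $\phi_i:\mathbb F^2\to\mathbb F^m$ by
$$\phi_i(x,y)=\bigl(x,x^h,\dots,x^{h^{s-1}},y,y^h,\dots,y^{h^{s-1}}\bigr).$$
Let $g$ be bivariate of degree at most $rD_i$. Write the two exponents of each monomial in base $h$, and use the $2s$ digits as the exponents of $m$ new variables. This gives the *lift* $\hat g$ of $g$. It depends linearly on $g$, has degree at most $D_{i+1}$, and satisfies $\hat g\circ\phi_i=g$.

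**Tests.** Let $u_1,\dots,u_R\in\mathbb F^m$ be points to be fixed below. A *candidate* of round $j$ is a sequence
$$T=(j,\xi_1,p_1,\dots,\xi_r,p_r),$$
where $\xi_i\in\mathbb F^m\times\mathbb F^m$ and $p_i\in(\mathbb F\setminus\{1,\dots,i\})\times\mathbb F$. Let $\omega_i$ be its initial segment ending with $\xi_i$. It is essential that $\omega_i$ does not include $p_i$.

The candidate has $r$ levels. Level 1 has the single marked point $u_j$. For $i<r$, level $i+1$ has the marked points
$$\phi_i(1,0),\ \dots,\ \phi_i(i,0),\ \phi_i(p_i).$$
Let $S_i$ be the surface of $\xi_i$ through the marked points of level $i$. It is determined by $\omega_i$. Put $\alpha_i=S_i(p_i)$.

The candidate has $r+2$ variables. They are identified by name, so different candidates may share them.

- The variable $X_1$ is named $\alpha_1$. These variables are common to all rounds.
- For $2\le i\le r$, the variable $X_i$ is named $(\omega_{i-1},\alpha_i)$.
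- The variable $G$ is named $\omega_r$.
- The variable $Z$ belongs to $T$ alone.

Each $X_i$ takes values in $\mathbb F$. The values of $G$ are the bivariate polynomials of degree at most $\Delta_r$. The variable $Z$ serves only to equalize the numbers of views. An assignment *passes $T$ with value $c$* if $X_1,\dots,X_r,G$ are assigned and
$$G(1,0)=c,\qquad G(t+1,0)=X_t\ \ (1\le t<r),\qquad G(p_r)=X_r.\tag{4.3}$$

Let $\mathcal P$ be the space of $m$-variate polynomials of degree at most $2R$. For $P\in\mathcal P$, put
$$P_1=P,\qquad g_i=P_i\circ S_i\ \ (i\le r),\qquad P_{i+1}=\hat g_i\ \ (i<r).$$
The *honest assignment* of $P$ sets $X_i=P_i(\alpha_i)$ and $G=g_r$. It is well defined across candidates, because $g_i$ and $P_{i+1}$ depend only on $P$ and $\omega_i$. The values of $P_{i+1}$ at its marked points are those of $P_i$ at its marked points, followed by $g_i(p_i)=X_i$. Consequently the honest assignment passes every candidate of round $j$ with value $P(u_j)$.

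The map $\Gamma_T:P\mapsto g_r$ is linear. Let $U_T$ be the space of linear functionals on $\mathcal P$ that factor through $\Gamma_T$. It has dimension at most $B$ and contains evaluation at $u_j$. Call $T$ *good* if the evaluations at the points $u_{j'}$, $j'\ne j$, are linearly independent modulo $U_T$. Informally, a good candidate says nothing about the other rounds.

LEMMA 4.3. *The points $u_1,\dots,u_R$ can be chosen so that in every round at least half of the candidates are good.*

*Proof.* Choose them independently and uniformly. Fix a candidate $T$ of round $j$ and condition on $u_j$, which determines $U_T$. Add the other evaluations to $U_T$ one at a time.

At each step the current span has dimension at most $B+R\le2R<\dim\mathcal P$, so it annihilates some nonzero $P\in\mathcal P$. The next evaluation lies in the span only if $P$ vanishes at the next point. This has probability at most $2R/q$.

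Hence $T$ fails to be good with probability at most $2R^2/q$. The sum over all rounds of the fraction of such candidates has expectation at most $2R^3/q\le1/2$. □

Fix such points, and let $\mathcal T_j$ consist of the good candidates of round $j$. For $T\in\mathcal T_j$ and $c\in\mathbb F$, put
$$V_T(c)=\{g\in\operatorname{im}\Gamma_T: g(1,0)=c\}.$$
This set has $q^{\dim U_T-1}$ elements, a number that divides $K$ and does not depend on $c$. Let $Z$ range over a set of size $K/|V_T(c)|$.

A *$c$-view* of $T$ consists of a value of $G$ in $V_T(c)$, the values of $X_1,\dots,X_r$ then dictated by (4.3), and any value of $Z$. There are exactly $K$ of them. The total number of views is at most $Rq^{(2m+2)r}\cdot qK$, so
$$\log n=O\bigl((rs+B)\ell\bigr)=O(r^4s^4\ell)=O\bigl(r^4\ell^{1+4/(r-1)}\bigr).$$

LEMMA 4.4. *The covering property holds.*

*Proof.* A good candidate exists, so the evaluations at $u_1,\dots,u_R$ are linearly independent. Given $(c_1,\dots,c_R)$, we may therefore choose $P\in\mathcal P$ uniformly subject to $P(u_j)=c_j$ for all $j$. Take its honest assignment, and give the variables $Z$ independent uniform values.

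Let $T\in\mathcal T_j$. Because $T$ is good, for an unconstrained uniform $P$ the polynomial $\Gamma_T(P)$ is independent of $(P(u_{j'}))_{j'\ne j}$. For our choice of $P$ it is therefore uniform on $V_T(c_j)$. Since the honest assignment satisfies (4.3), each $c_j$-view of $T$ is extended with probability exactly $1/K$. □

## 5. Soundness.

We now show that an assignment which passes many tests is close to a polynomial taking the announced value. The polynomial is recovered at random, which makes the errors of the $r$ levels add.

DEFINITION 5.1. *Let $f$ be a partial function from $\mathbb F^m$ to $\mathbb F$, and let $1\le\Delta\le\Delta_1$. Let $\mathcal L_\Delta(f)$ be the set of polynomials of degree at most $\Delta$ that agree with $f$ on at least $\tau q^m$ points. The* explanation *of a point $\alpha$ is the first member of $\mathcal L_\Delta(f)$, in a fixed ordering, that agrees with $f$ at $\alpha$. It is $\bot$ if there is no such member. The* $\Delta$-decoding *of $f$ is the explanation of a uniformly random point.*

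Any equation that involves $\bot$ or an undefined value is taken to be false.

LEMMA 5.2. *The set $\mathcal L_\Delta(f)$ has at most $M$ members. Moreover, for any univariate polynomials $g_{a,v}$ of degree at most $\Delta$,*
$$\Pr_{a,v,y}\bigl[g_{a,v}(y)=f(a+yv)\text{ and }a+yv\text{ has explanation }\bot\bigr]<\delta.$$

*Proof.* Two distinct polynomials of degree at most $\Delta$ agree on at most a $\Delta/q$ fraction of the points. Suppose there were $M+1$ members. By inclusion–exclusion and (4.2), their agreement sets would cover a fraction at least
$$(M+1)\tau-\binom{M+1}2\frac\Delta q>2-\frac{9\Delta}{2\tau^2q}>1$$
of $\mathbb F^m$, which is impossible.

For the second statement, define a total function $f'$ as follows. Where $f$ is defined and the explanation is $\bot$, keep the value of $f$. Elsewhere use independent uniform values.

A polynomial of degree at most $\Delta$ agrees with fewer than $\tau q^m$ of the kept values. Indeed, it agrees with none of them if it belongs to $\mathcal L_\Delta(f)$. The probability that it agrees with at least $t=\lceil\tau q^m\rceil$ of the random values is at most
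$$\binom{q^m}tq^{-t}\le\Bigl(\frac e{\tau q}\Bigr)^t\le q^{-t/2}.$$
There are at most $q^{(\Delta+1)^m}$ polynomials, and $t/2>(\Delta+1)^m$ by (4.2). Hence for some outcome, every polynomial of degree at most $\Delta$ agrees with $f'$ on less than a fraction $2\tau=\delta^{C_0}$ of the points.

Proposition 4.2 now gives $\Pr[g_{a,v}(y)=f'(a+yv)]<\delta$. This event contains the one in the lemma. □

LEMMA 5.3. *Let $1\le i\le r$, and fix marked points $\mu_1,\dots,\mu_i$ and values $z_1,\dots,z_i\in\mathbb F$. For each $\xi$, let $g_\xi$ be either $\bot$ or a bivariate polynomial of degree at most $\Delta$ with $g_\xi(t,0)=z_t$ for all $1\le t\le i$. Choose $\xi$ and $p\in(\mathbb F\setminus\{1,\dots,i\})\times\mathbb F$ independently and uniformly, and let $S$ be the surface of $\xi$. If $Q$ is the $\Delta$-decoding of $f$, then*
$$\Pr[g_\xi(p)=f(S(p))]\le\Pr[Q(\mu_t)=z_t\text{ for all }t\le i]+2\delta.$$

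*Proof.* Write $\xi=(w,v)$ and $p=(x,y)$. Since $x\notin\{1,\dots,i\}$, the coefficient of $w$ in the Lagrange formula for $\gamma(x)$ is nonzero. For fixed $x$, the map $(w,v)\mapsto(\gamma(x),v)$ is therefore a bijection. In particular $S(p)$ is uniform, and we may take $Q$ to be its explanation. We divide the event $g_\xi(p)=f(S(p))$ into three cases.

*Case 1: $Q=\bot$.* For fixed $x$, the polynomials $y\mapsto g_\xi(x,y)$ are indexed by the pairs $(\gamma(x),v)$. By Lemma 5.2, with entries $\bot$ replaced arbitrarily, this case has probability less than $\delta$.

*Case 2: $Q\ne\bot$ and $Q\circ S\ne g_\xi$.* Then $p$ is a zero of a nonzero polynomial $P\circ S-g_\xi$ with $P\in\mathcal L_\Delta(f)$. For fixed $\xi$ there are at most $M$ such polynomials, each of degree at most $r\Delta$. By (4.2), this case has probability at most $Mr\Delta/(q-r)\le\delta$.

*Case 3: $Q\circ S=g_\xi$.* Then $Q(\mu_t)=g_\xi(t,0)=z_t$ for all $t\le i$. □

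For a partial assignment $\sigma$, let $f_\sigma(\alpha)$ be the value, if any, that it gives to the level-1 variable named $\alpha$. Define
$$L(\sigma)=\bigl\{(P(u_1),\dots,P(u_R)) : P\in\mathcal L_{\Delta_1}(f_\sigma)\bigr\}.$$
This list has at most $M$ members by Lemma 5.2. It is monotone, because extending $\sigma$ can only increase the agreement of a polynomial with $f_\sigma$.

LEMMA 5.4. *If no vector of $L(\sigma)$ has $j$th coordinate $c$, then $\sigma$ passes at most a $2r\delta$ fraction of the candidates of round $j$ with value $c$.*

*Proof.* Choose a candidate of round $j$ uniformly, and identify its variables with their values under $\sigma$. Let $f_1=f_\sigma$. For $i\ge2$, let $f_i(\alpha)$ be the value of the variable named $(\omega_{i-1},\alpha)$. Thus $X_i=f_i(\alpha_i)$. Let $Q_i$ be the $\Delta_i$-decoding of $f_i$, drawn with fresh randomness.

For $z\in\mathbb F^i$, let $E_i(z)$ be the event
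$$G(t,0)=z_t\ \ (1\le t\le i),\qquad G(t+1,0)=X_t\ \ (i\le t<r),\qquad G(p_r)=X_r.$$
Fix any values of $\xi_1,p_1,\dots,\xi_{i-1},p_{i-1}$. They determine $f_i$ and the marked points $\mu_1,\dots,\mu_i$ of level $i$. We claim that, conditioned on these values, every $z$ satisfies
$$\Pr[E_i(z)]\le\Pr[Q_i(\mu_t)=z_t\text{ for all }t\le i]+2(r-i+1)\delta.\tag{5.1}$$

We argue by downward induction on $i$. Put $g=G$ if $i=r$, and $g=Q_{i+1}\circ\phi_i$ if $i<r$. In either case $g$ is $\bot$ or a bivariate polynomial of degree at most $\Delta_i$. Its distribution is determined by $\omega_i$, so it is independent of $p_i$ given $\xi_i$. We have
$$\Pr[E_i(z)]\le\Pr\bigl[g(t,0)=z_t\text{ for all }t\le i,\text{ and }g(p_i)=f_i(\alpha_i)\bigr]+2(r-i)\delta.\tag{5.2}$$

For $i=r$, this is the definition of $E_r(z)$. For $i<r$, condition further on $\xi_i$ and $p_i$. If $X_i$ is unassigned, then $E_i(z)$ fails. Otherwise $E_i(z)$ is the event $E_{i+1}(z_1,\dots,z_i,X_i)$. The marked points of level $i+1$ are $\phi_i(1,0),\dots,\phi_i(i,0),\phi_i(p_i)$. Applying the induction hypothesis and averaging over $\xi_i$ and $p_i$ gives (5.2).

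Now sample $g$ in advance for every value of $\xi_i$, and replace it by $\bot$ unless $g(t,0)=z_t$ for all $t\le i$. Lemma 5.3 applies to each outcome of this sampling. Together with (5.2), it yields (5.1).

Finally, $E_1(c)$ is the event that $\sigma$ passes the candidate with value $c$. By hypothesis, $Q_1(u_j)=c$ has probability zero. The lemma is thus the case $i=1$ of (5.1). □

*Proof of Theorem 4.1.* The parameters, covering, monotonicity, and the list size have been verified. An assignment that extends a $c$-view of a test passes that test with value $c$. The tests make up at least half of the candidates of each round. Lemma 5.4 therefore gives soundness with $\eta=4r\delta$. □

## 6. The Lower Bound.

*Proof of Theorem 1.1.* Apply Theorem 3.2 to the system of Theorem 4.1. For an absolute constant $C_1\ge1$, the dimension required is at most
$$C_1r^8\ell^{(r+3)/(r-1)}.$$
Choose $\ell=\lfloor d^{1-4/r}/(C_1r^8)\rfloor$. Since $(r-4)(r+3)<r(r-1)$, the required dimension is at most $d$. Also $\ell\ge\lfloor d^{1/5}/(C_1\log^8d)\rfloor$. For a suitable absolute $d_0$, it follows that $\ell$ is large enough for Theorem 4.1 and that $r\le\sqrt\ell$.

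Since $13(r+2)\le20r$, Theorem 3.2 applies to every algorithm with slack $1+1/(20r)$. At the end of some round, the expected number of clusters is at least
$$K\cdot\min\left\{\frac{2^\ell}{16r},\ \frac{2^\ell}{32}\right\}=\frac{K2^\ell}{16r}.$$
On the other hand, $k\le2K\ln n$, and $r\ln n$ is bounded by a fixed polynomial in $\ell$. For large $\ell$ the expected number of clusters is therefore at least $k2^{\ell/2}$. The theorem follows with $c_0=1/(4C_1)$. □

Every prefix of these sequences has optimum at most $k$. By averaging, some fixed prefix forces the stated expected number of clusters. For $r=\lfloor\log d\rfloor$ we have $d^{4/r}=O(1)$. For $r=\lfloor1/(20\epsilon)\rfloor$ with $\epsilon<1/100$, we have $r\ge5$ and $4/r\le100\epsilon$. Together with Proposition 2.1, this gives the following.

COROLLARY 6.1. *The optimal performance ratio for dual clustering with the diameter measure in Euclidean $\mathbb R^d$ lies between $2^{\Omega(d/\log^8d)}$ and $2^{O(d)}$, with or without randomization and merging. With slack $1+\epsilon$, for fixed $0<\epsilon<1/100$ and sufficiently large $d$, it is at least $2^{\Omega(\epsilon^8d^{1-100\epsilon})}$.*

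Because merging is permitted, the theorem also applies to the primary model of [7]. There an algorithm maintains a fixed number $k'$ of clusters and tries to keep their diameters small. One may ask how large $k'$ must be for it to match the best static clustering with $k$ clusters.

COROLLARY 6.2. *Let $d$, $r$, and $k$ be as in Theorem 1.1. Suppose a deterministic incremental algorithm maintains at most $k'$ clusters, where*
$$k'<k\cdot2^{\,c_0d^{1-4/r}/r^8}.$$
*Then on some sequence in $\mathbb R^d$, its maximum cluster diameter exceeds $1+1/(20r)$ times that of the optimal $k$-clustering.*

*Proof.* Otherwise its clusters would have diameter at most $1+1/(20r)$ on all the sequences of Theorem 1.1. Only its behavior on these sequences enters the proof of that theorem, so at some time it would hold more than $k'$ clusters. □

In the other direction, $k'=2^{O(d)}k$ suffices to match the optimal $k$-clustering. Each optimal cluster can be cut into $2^{O(d)}$ parts of one eighth its diameter, and the Doubling Algorithm of [7] has performance ratio 8.

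## REFERENCES

[1] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM Journal on Computing*, 39 (2009), pp. 361–370.

[2] S. Arora and S. Safra. Probabilistic checking of proofs: A new characterization of NP. *Journal of the ACM*, 45 (1998), pp. 70–122.

[3] S. Arora and M. Sudan. Improved low-degree testing and its applications. *Combinatorica*, 23 (2003), pp. 365–426.

[4] Y. Bartal, A. Fiat, and S. Leonardi. Lower bounds for on-line graph problems with application to on-line circuit and optical routing. *SIAM Journal on Computing*, 36 (2006), pp. 354–393.

[5] B. Bollobás and P. Erdős. On a Ramsey–Turán type problem. *Journal of Combinatorial Theory, Series B*, 21 (1976), pp. 166–168.

[6] T.M. Chan and H. Zarrabi-Zadeh. A randomized algorithm for online unit clustering. *Theory of Computing Systems*, 45 (2009), pp. 486–496.

[7] M. Charikar, C. Chekuri, T. Feder, and R. Motwani. Incremental clustering and dynamic information retrieval. *SIAM Journal on Computing*, 33 (2004), pp. 1417–1440.

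[8] I. Dinur, E. Fischer, G. Kindler, R. Raz, and S. Safra. PCP characterizations of NP: Toward a polynomially-small error-probability. *Computational Complexity*, 20 (2011), pp. 413–504.

[9] I. Dinur, P. Harsha, and G. Kindler. Polynomially low error PCPs with polyloglog $n$ queries via modular composition. In *Proc. 47th STOC*, 2015.

[10] A. Dumitrescu, A. Ghosh, and C.D. Tóth. Online unit covering in Euclidean space. arXiv:1710.00954.

[11] A. Dumitrescu and C.D. Tóth. Online unit clustering and unit covering in higher dimensions. arXiv:1708.02662.

[12] L. Epstein and R. van Stee. On the online unit clustering problem. *ACM Transactions on Algorithms*, 7 (2010).

[13] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43 (1996), pp. 268–292.

[14] U. Feige and J. Kilian. Zero knowledge and the chromatic number. *Journal of Computer and System Sciences*, 57 (1998), pp. 187–199.

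[15] M.M. Halldórsson and M. Szegedy. Lower bounds for on-line graph coloring. *Theoretical Computer Science*, 130 (1994), pp. 163–174.

[16] W.B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26 (1984), pp. 189–206.

[17] J. Kawahara and K.M. Kobayashi. An improved lower bound for one-dimensional online unit clustering. *Theoretical Computer Science*, 600 (2015), pp. 171–173.

[18] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, Cambridge University Press, 1989, pp. 148–188.
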